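# Logarithmic and Hölder boundary singularities in a competitive reinsurance game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the modulus of continuity of the value in the two-insurer game of Enzi and Thonhauser. We treat proportional reinsurance, and excess of loss reinsurance with retentions ranging from zero to beyond the width of the playing interval. Claims have a finite mean and a density of bounded variation, additional cover costs at least its net premium, and premiums are smooth at full cover. In this setting the value is absolutely continuous. Under proportional reinsurance its modulus is $O(1/\log(1/\varepsilon))$. Two identical insurers with exponential claims attain this order, so no general Hölder estimate is possible. Under excess of loss reinsurance we obtain an explicit Hölder exponent, which is optimal whenever it is below one. Finally, in the logarithmic example, piecewise affine approximation on $n$ equal cells has a uniform error of order at least $1/\log n$.

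## 1 Introduction

The value of a stochastic differential game is rarely explicit, and its regularity decides how well it can be computed. In the setting of Fleming and Souganidis (1989), Lipschitz data give values that are Lipschitz in the state. Taksar and Zeng (2011) studied an exit game between two insurers in a diffusion approximation. Enzi and Thonhauser (2025) formulated such a game in the classical risk model. They state that its upper and lower values are continuous, name absolute continuity as one of two ingredients missing for a fixed point approach, and compute on equidistant grids. We ask how far continuity can be improved for the two treaties they use.

Results for a single insurer suggest Lipschitz continuity. Azcue and Muler (2005) proved it locally for a dividend problem, and Preischl and Thonhauser (2019) proved it for Gerber–Shiu functions with bounded penalties. Their proofs steer the surplus to a nearby level at positive speed. In the game, the competitor may be able to cancel that drift.

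For general nonlocal equations, Barles et al. (2008) analyzed the loss of boundary values. Ros-Oton and Serra (2016) found power-type boundary behaviour for Bellman and Isaacs equations of stable type, and Hernández-Santamaría et al. (2024) found logarithmic behaviour for the logarithmic Laplacian. The last two results concern singular kernels. Here the jump intensity is finite, and the singularities are created by the control.

Under the assumptions summarized in the abstract, we show that the value is absolutely continuous and locally Lipschitz inside the interval. It can fail to be Lipschitz at an endpoint only if both insurers have the same premium rate under full cover. This equality holds for identical insurers, and for any two insurers with cheap reinsurance, whose rates under full cover are zero.

When the failure occurs, its form is prescribed. For proportional reinsurance, the value at distance $\varepsilon$ from the endpoint differs from its limit by $(K+o(1))/\log(1/\varepsilon)$, with an explicit $K$. For excess of loss reinsurance under the expectation principle, the difference has order $\varepsilon^\kappa$ with $\kappa=(1+\delta/\lambda)/(1+\theta)$, provided $\kappa<1$. Here $\delta$ is the discount rate, and $\lambda$ and $\theta$ are the claim intensity and reinsurance loading of the insurer who is behind. Both singularities occur for the payoff $\mathbb E[e^{-\delta\tau}]$, where $\tau$ is the exit time, when both players are copies of the first insurer in the exponential examples of Enzi and Thonhauser. For the test functional used in those examples, the value is Lipschitz.

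We connect the game with its equation by adapting known tools. These are Perron's method (Ishii, 1987), used to enclose game values as in Sîrbu (2014), the stepwise feedback of Krasovskii and Subbotin (1988), and the boundary arguments of Soner (1986) and Barles and Perthame (1988).

Section 2 fixes the model. In Section 3, we derive the equation for the value and prove absolute continuity. In Section 4, we classify the boundary singularities and show that they occur. Section 5 contains the examples and the lower bounds for grids.

## 2 Model setup

### 2.1 The insurers and their treaties

For $i=1,2$, the claims of insurer $i$ arrive at the times $T^i_j$ of a Poisson process $N^i$ with intensity $\lambda_i>0$. Their sizes $Y^i_j>0$ have distribution function $F_i$, and $Y^i$ denotes a generic claim. The two processes and all claim sizes are independent. At retention $u\in A_i$, the insurer pays $r(y,u)$ of a claim $y$ and earns the premium rate $c_i(u)$, net of reinsurance. We assume the following throughout.

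**(A1)** $F_i$ has a finite mean $\mu_i$ and a density $f_i$ of bounded variation.

**(A2)** The treaty is one of the following.

- **(P)** $r(y,u)=uy$ and $A_i=[0,1]$.
- **(XL)** $r(y,u)=\min(y,u)$ and $A_i=[0,M_i]$, where $b-a<M_i\le\infty$ and $F_i(u)<1$ for $u<M_i$. Here $[a,b]$ is the playing interval, and $[0,\infty]$ carries its compact topology.

**(A3)** $c_i$ is continuous, $u\mapsto c_i(u)-\lambda_i\mathbb E\,r(Y^i,u)$ is nondecreasing, and $c_i(u)=c_i(0)+\gamma_iu+O(u^2)$ as $u\downarrow0$.

All examples in Section 5 of Enzi and Thonhauser (2025) satisfy these assumptions. We write $\bar u_i=\max A_i$ and $\hat c_i=c_i-c_i(0)$. The assumptions imply that $c_i$ is strictly increasing, $\gamma_i>0$ and
$$\hat c_i(u)\ge\lambda_i\mathbb E\,r(Y^i,u).\tag{2.1}$$

### 2.2 The game

A control $u_i\in\mathcal U_i$ is an $A_i$-valued process, predictable for the filtration generated by the claims. The difference of the two surpluses is
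$$X_t=x+\int_0^t\big(c_1(u^1_s)-c_2(u^2_s)\big)\,ds-\sum_{j=1}^{N^1_t}r(Y^1_j,u^1_{T^1_j})+\sum_{j=1}^{N^2_t}r(Y^2_j,u^2_{T^2_j}).$$
For $x\in(a,b)$ and $\tau=\inf\{t>0:X_t\notin[a,b]\}$, player 1 maximizes and player 2 minimizes
$$J^{u_1u_2}(x)=\mathbb E_x\Big[\int_0^\tau e^{-\delta t}\zeta(X_t)\,dt+e^{-\delta\tau}h(X_\tau)\Big].$$
Here $\delta>0$, $\zeta$ is Lipschitz, and $h$ is nondecreasing and Lipschitz outside $(a,b)$. The values of $h$ inside $(a,b)$ are irrelevant, so we interpolate it linearly there. Let $\ell>0$ be a Lipschitz constant of both $\zeta$ and $h$.

A strategy maps the opponent's controls to one's own and is nonanticipative: for each $t$, controls that agree $ds\otimes d\mathbb P$-a.e. on $[0,t]$ have images that do so too. This is how we read Definition 2.1 of Enzi and Thonhauser (2025). With the strategy sets $\Gamma$ and $\Delta$ of players 1 and 2,
$$\underline V=\inf_{\beta\in\Delta}\sup_{u_1\in\mathcal U_1}J^{u_1\beta(u_1)},\qquad\overline V=\sup_{\alpha\in\Gamma}\inf_{u_2\in\mathcal U_2}J^{\alpha(u_2)u_2}.$$

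Put $\rho=\delta+\lambda_1+\lambda_2$. For Borel functions $v:\mathbb R\to\mathbb R$ with $v-h$ bounded, define
$$\begin{aligned}\mathcal L(x,p,v,u_1,u_2)={}&\zeta(x)-\rho v(x)+\big(c_1(u_1)-c_2(u_2)\big)p\\&+\lambda_1\mathbb E\,v(x-r(Y^1,u_1))+\lambda_2\mathbb E\,v(x+r(Y^2,u_2)).\end{aligned}$$
The controls separate, so $\mathcal H(x,p,v):=\sup_{u_1}\inf_{u_2}\mathcal L=\inf_{u_2}\sup_{u_1}\mathcal L$. The operator $\mathcal K(x,p,v):=\mathcal H(x,p,v)+\rho v(x)$ is monotone in $v$. Positive constants $C$ and $c$ may change from line to line.

**Remark 2.1.** Exchanging the players and passing to $-X$, $-\zeta(-\cdot)$ and $-h(-\cdot)$ gives a game of the same kind on $[-b,-a]$. Every statement about $a$ therefore has a counterpart at $b$.

## 3 A-priori regularity of the value

### 3.1 Barriers and the Bellman–Isaacs equation

**Definition 3.1.** A Lipschitz function $w:\mathbb R\to\mathbb R$ is an *upper barrier* if $w-h$ is bounded, $w\ge h$ outside $(a,b)$, and there is a constant $C$ such that each $z\in[a,b]$ admits $p\in[-C,C]$ with
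$$\mathcal H(z,p,w)\le0,\qquad w(x)\le w(z)+p(x-z)+C(x-z)^2\quad\text{for }x\in[a,b].$$
*Lower barriers* are defined by reversing these three inequalities and the sign of the quadratic term.

**Lemma 3.1.** *On $(a,b)$, both $\underline V$ and $\overline V$ lie below every upper barrier and above every lower barrier. The same holds in the game in which the $A_i$ are replaced by nonempty compact subsets.*

*Proof.* By symmetry it suffices to consider an upper barrier $w$. The triples $(z,p,u_2)$ that satisfy $|p|\le C$, the quadratic bound and $\sup_{u_1}\mathcal L(z,p,w,u_1,u_2)\le0$ form a compact set. Hence there is a Borel selection $z\mapsto(p(z),\hat u(z))$ on $[a,b]$. Extend $\hat u$ by a constant.

Fix $\eta>0$ and let player 2 use $\hat u(X_{j\eta})$ on $(j\eta,(j+1)\eta]$. Against controls, this rule is a strategy. Against a given $\alpha\in\Gamma$, it defines a control by induction on $j$, since $\alpha$ is nonanticipative. In both cases $h(X_\tau)\le w(X_\tau)$, and compensating the jumps gives
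$$J^{u_1u_2}(x)-w(x)\le\mathbb E_x\int_0^\tau e^{-\delta t}\Big(\frac d{dt}w(X_t)+\mathcal L(X_t,0,w,u^1_t,u^2_t)\Big)dt,$$
where the derivative is taken between claims. The bracket is bounded.

During a period without claims, $X$ stays within $O(\eta)$ of $z=X_{j\eta}$. Up to $\tau$, the increment of $w(X)$ is then at most $p(z)\int(c_1(u^1_t)-c_2(u^2_t))\,dt+O(\eta^2)$. Since $\mathcal L$ is Lipschitz in its first argument, the period contributes at most $Ce^{-\delta j\eta}\eta^2$. A period contains a claim with probability $O(\eta)$, and then contributes at most $Ce^{-\delta j\eta}\eta$. The total is $O(\eta)$. ∎

Let $U$ be the infimum of all upper barriers and $W$ the supremum of all lower barriers. Take a Lipschitz function $0\le\chi\le1$ that equals one on $[a,b]$ and vanishes outside a small neighbourhood of it. For large $B$, the functions $(1-\chi)h\pm B\chi$ are an upper and a lower barrier. Thus $W\le U$, and $U-h$ and $W-h$ are bounded and vanish outside $[a,b]$. Moreover, $U$ is upper and $W$ is lower semicontinuous.

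We call $z\in[a,b]$ *active* for $U$ if $z\in(a,b)$ or $U(z)>h(z)$. It is active for $W$ if $z\in(a,b)$ or $W(z)<h(z)$.

**Lemma 3.2.** *Let $\varphi\in C^2$. If $U-\varphi$ has a local maximum relative to $[a,b]$ at a point $z$ active for $U$, then $\mathcal H(z,\varphi'(z),U)\ge0$. If $W-\varphi$ has such a local minimum at a point $z$ active for $W$, then $\mathcal H(z,\varphi'(z),W)\le0$.*

*Proof.* We prove the first statement. We may assume that $\varphi(z)=U(z)$ and that the maximum is strict. Upper barriers are closed under finite minima, so by Lindelöf's theorem there are upper barriers $w_n\downarrow U$. Monotone convergence and compactness of $A_1$ give $\mathcal K(z,p,w_n)\downarrow\mathcal K(z,p,U)$.

Suppose $\mathcal H(z,\varphi'(z),U)<0$. Then there are an index $j$, a compact interval $I$ centred at $z$ and $\varepsilon>0$ such that
$$\mathcal K(x,\varphi'(x),w_j)\le\rho(\varphi(x)-\varepsilon)\quad\text{on }I\cap[a,b].$$
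Since $z$ is active, we can also arrange that $\varphi-\varepsilon>U$ on $\partial I$ and $\varphi-\varepsilon\ge h$ on $I\setminus(a,b)$. Choose $n\ge j$ with $w_n<\varphi-\varepsilon$ on $\partial I$. Replacing $w_n$ by $\min(w_n,\varphi-\varepsilon)$ on $I$ yields an upper barrier that is smaller than $U$ at $z$, a contradiction. ∎

**Lemma 3.3.** *On $(a,b)$, the functions $U,W,\underline V,\overline V$ equal one uniformly continuous function $V$. Extend $V$ by $h$ outside $(a,b)$. Then $H(x,p):=\mathcal H(x,p,V)$ is continuous on $(a,b)\times\mathbb R$. For $\varphi\in C^1$, we have $H(x,\varphi'(x))\ge0$ at local maxima and $H(x,\varphi'(x))\le0$ at local minima of $V-\varphi$ in $(a,b)$. Wherever $V$ is differentiable, $H(x,V'(x))=0$.*

*Proof.* Define $\tilde U$ on $[a,b]$ as $U$ at active points, and as the upper limit of $U$ from within $(a,b)$ at inactive endpoints. Define $\tilde W$ in the same way with lower limits. Then $\tilde U\ge\tilde W$. Suppose that $\Theta=\max(\tilde U-\tilde W)>0$ is attained at $z$. This point is active for at least one function, since otherwise $\tilde U(z)\le h(z)\le\tilde W(z)$.

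Let $(x_n,y_n)$ maximize
$$\tilde U(x)-\tilde W(y)-\eta_n^{-2}(y-x-s_n)^2-(x-z)^2$$
over $[a,b]^2$, with the following parameters.

- If $z$ is active for both functions, take $s_n=0$ and $\eta_n=1/n$.
- If it is active only for $U$, choose interior points $z_n\to z$ with $W(z_n)\to\tilde W(z)$. Take $s_n=z_n-z$ and $\eta_n=|s_n|$.
- If it is active only for $W$, choose them with $U(z_n)\to\tilde U(z)$. Take $s_n=z-z_n$ and $\eta_n=|s_n|$.

The maximum is at least $\Theta-o(1)$. By semicontinuity, $x_n,y_n\to z$, $y_n-x_n=s_n+o(\eta_n)$ and $\tilde U(x_n)-\tilde W(y_n)\to\Theta$. The shift makes $x_n$ active for $U$ and $y_n$ active for $W$ when $n$ is large. Put $p_n=-2\eta_n^{-2}(y_n-x_n-s_n)$. Since $\mathcal K$ is Lipschitz in $p$, Lemma 3.2 gives
$$\rho\Theta\le\mathcal K(x_n,p_n,U)-\mathcal K(y_n,p_n,W)+o(1).\tag{3.1}$$

We show that player 1's terms contribute at most $\lambda_1\Theta+o(1)$. Take $u_n$ that is $1/n$-optimal for player 1 in $\mathcal K(x_n,p_n,U)$, and pass to a subsequence with $u_n\to u$. By Fatou's lemma, it suffices to bound by $\Theta$ the upper limit of the uniformly bounded quantities
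$$U(x_n-r(y,u_n))-W(y_n-r(y,u_n))$$
for $F_1$-almost every $y$. Both arguments tend to $\xi=z-r(y,u)$.

If $\xi\notin\{a,b\}$, or if $\xi$ is active for both functions, the bound follows from semicontinuity. Next, let $\xi=z$ be an endpoint active only for $U$. When the first argument is in $[a,b]$, the second is in $(a,b)$, which gives the bound $\Theta$. Otherwise the bound is $h(z)-W(z)=0$. The case of an endpoint $\xi=z$ active only for $W$ is symmetric.

There remains the case $r(y,u)=z-a>0$. It has probability zero unless the treaty is (XL) and $u=z-a\in(0,M_1)$. In that situation $p_n$ is bounded, because $c_1$ is strictly increasing and the nearly optimal $u_n$ have an interior limit. We may therefore use any $u_n'\to u$ in the term with $W$, at a cost $o(1)$. Choose $y_n-u_n'=a+1/n$ if $a$ is active for $U$, and $y_n-u_n'=a-1/n$ otherwise. For $y>u$, the upper limit is then at most $\tilde U(a)-\tilde W(a)$ or $0$, respectively. For $y<u$, nothing changes.

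By symmetry, player 2's terms contribute at most $\lambda_2\Theta+o(1)$. Now (3.1) gives $\delta\Theta\le0$, a contradiction. Hence $\tilde U=\tilde W$ is continuous on $[a,b]$, and Lemma 3.1 identifies it with both values.

The functions $U,W,V$ can differ only at $a$ and $b$, where their values lie between the one-sided limits of $V$. From $x\in(a,b)$, a claim hits an endpoint with positive probability only under (XL), with $u_1=x-a$ or $u_2=b-x$. At such a retention the expectation lies between its one-sided limits in $u_i$, so it affects neither supremum nor infimum. Thus $H(x,p)=\mathcal H(x,p,U)=\mathcal H(x,p,W)$. By Fatou's lemma and compactness of the $A_i$, the second expression is upper and the third is lower semicontinuous, so $H$ is continuous. The last assertions are the standard equivalent forms of Lemma 3.2 for a continuous Hamiltonian (Crandall et al., 1984). ∎

**Remark 3.1.** We have not quoted continuity from Lemma 3.2 of Enzi and Thonhauser (2025), because it needs some restriction on the treaties. Take identical insurers with exponential claims, $r(y,u)=\min(y,u)$ and $A_1=A_2=\{M\}$, where $0<M<b-a$. Let $\zeta=0$ and $h=\mathbf 1_{[b,\infty)}$. There is no drift, $J$ is nondecreasing, and $J(b)<1$. Conditioning on the first claim shows that $J$ jumps at $b-M$ by at least $\lambda_2\mathbb P(Y^2>M)(1-J(b))/\rho$.

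### 3.2 Absolute continuity

**Lemma 3.4.** *Let $I\subset(a,b)$ be an open interval. If $H$ has a constant strict sign on $I\times(p,\infty)$, then $V(x)-px$ is nonincreasing on $I$. If it has a constant strict sign on $I\times(-\infty,p)$, then $V(x)-px$ is nondecreasing on $I$.*

*Proof.* Let $k(x)=V(x)-px$ and suppose that $k(s)<k(t)$ for some $s<t$ in $I$. Pick $z\in(s,t)$ with $k(s)<k(z)<k(t)$. There is a smooth $\varphi$ with $\varphi'>0$ that lies above $k$ at $s$ and $t$ and below $k$ at $z$. Then $k-\varphi$ has an interior maximum, so $H\ge0$ somewhere on $I\times(p,\infty)$. Reversing the three inequalities gives a point with $H\le0$. This proves the first statement, and the second follows in the same way. ∎

Put $d_0=c_1(0)-c_2(0)$. For $q>0$, we compare each retention with full cover and write
$$H(x,-q)=\zeta(x)-\delta V(x)-d_0q+G_1(x,q)-G_2(x,q),\tag{3.2}$$
where
$$\begin{aligned}G_1(x,q)&=\sup_{u\in A_1}\big\{\lambda_1\mathbb E[V(x-r(Y^1,u))-V(x)]-\hat c_1(u)q\big\},\\G_2(x,q)&=\sup_{u\in A_2}\big\{\lambda_2\mathbb E[V(x)-V(x+r(Y^2,u))]-\hat c_2(u)q\big\}.\end{aligned}$$
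Both functions are nonnegative and bounded. With $k(y)=V(y)+qy$, inequality (2.1) gives
$$k\le k(x)\text{ on }(-\infty,x]\ \Longrightarrow\ G_1(x,q)=0,\qquad k\ge k(x)\text{ on }[x,\infty)\ \Longrightarrow\ G_2(x,q)=0.\tag{3.3}$$

**Theorem 3.1.** *Under (A1)–(A3), $V$ is locally Lipschitz on $(a,b)$ and satisfies*
$$-\frac C{\min(x-a,b-x)}\le V'(x)\le C\quad\text{a.e.}$$
*Its continuous extension to $[a,b]$ is absolutely continuous. If $c_1(0)\ne c_2(0)$, this extension is Lipschitz.*

*Proof.* We begin with the upper bound. Let $\pi(u)=\mathbb E[r(Y^1,\bar u_1)-r(Y^1,u)]$. We claim that
$$\big|\mathbb E\,V(x-r(Y^1,\bar u_1))-\mathbb E\,V(x-r(Y^1,u))\big|\le C\pi(u),\qquad x\in(a,b).$$
This is clear with $h$ in place of $V$. The remainder $V_0=V-h$ is bounded and vanishes outside $(a,b)$. For it, only $u$ near $\bar u_1$ matters, because $\pi$ is bounded away from zero elsewhere. Under (XL), $\mathbb E\,V_0(x-r(Y^1,u))$ is constant for $u\ge b-a$. Under (P), it equals $\int_0^{b-a}V_0(x-s)f_1(s/u)u^{-1}ds$. Since $f_1$ has bounded variation, this differs from its value at $u=1$ by $O(1-u)$. The claim follows, and the same holds for player 2.

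By (A3), the retentions $\bar u_1,\bar u_2$ are therefore optimal in $H(x,p)$ for all large $p$, uniformly in $x$. For such $p$,
$$H(x,p)=d_1p+g(x)-\rho V(x),\qquad d_1=c_1(\bar u_1)-c_2(\bar u_2),$$
where $g(x)=\zeta(x)+\lambda_1\mathbb E\,V(x-r(Y^1,\bar u_1))+\lambda_2\mathbb E\,V(x+r(Y^2,\bar u_2))$. The function $g$ is Lipschitz on $(a,b)$, since $V_0$ enters only through convolutions with densities of bounded variation.

If $d_1\neq0$, Lemma 3.4 gives the upper bound. If $d_1=0$, let $k(x)=V(x)-px$ with $p$ large and $\rho p\ge\operatorname{Lip}(g)$. Suppose that $k(s)<k(t)$ for some $s<t$. After shrinking the interval, $k(s)<k<k(t)$ on $(s,t)$. The function $\rho V-g$ is strictly smaller at $s$ than at $t$, so it is nonzero at one of these points. Lemma 3.4 makes $k$ nonincreasing on a subinterval of $(s,t)$ adjoining that point, a contradiction.

We turn to the lower bound. If $d_0\ne0$, then (3.2) and Lemma 3.4 bound all difference quotients from below. Let $d_0=0$, $q\ge\max(2\ell,\ell/\delta)$ and $k(x)=V(x)+qx$. With $B=2\sup|V-h|+1$,
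$$k(y)\ge k(x)+1\quad\text{whenever }y-x\ge2B/q.\tag{3.4}$$
Suppose that $k(s)>k(t)$, where $a+2B/q\le s<t\le b-2B/q$. By (3.4), $k$ attains its maximum over $(-\infty,t]$ at some $x\in(a,t)$. It attains its minimum over $[x,\infty)$ at some $y\in(x,b)$, and $k(y)<k(x)$. Lemma 3.3, (3.2) and (3.3) give
$$\delta V(x)\le\zeta(x),\qquad\delta V(y)\ge\zeta(y).\tag{3.5}$$
Hence $\delta q(y-x)<\delta(V(x)-V(y))\le\ell(y-x)$, a contradiction. So $k$ is nondecreasing on $[a+2B/q,b-2B/q]$, which proves the lower bound.

Finally, $V$ is bounded and locally Lipschitz with $V'\le C$. Thus $V'$ is integrable. ∎

## 4 Characterization of the boundary singularities

We call $V$ *singular at $a$* if it is not Lipschitz on any interval $(a,a+\varepsilon)$. Put
$$\rho_1=\delta+\lambda_1,\qquad v_a=\frac{\zeta(a)+\lambda_1h(a)}{\rho_1},\qquad\kappa_i=\frac{\delta+\lambda_i}{\gamma_i}.$$
The number $v_a$ is the payoff from resting at $a$ until the first claim of player 1 and then stopping. In all proofs and auxiliary formulas from now on, we translate the interval so that $a=0$ and write $\sigma=h(0)-V(0+)$.

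### 4.1 Necessary conditions

**Lemma 4.1.** *If $V$ is singular at $a$, then*
$$c_1(0)=c_2(0),\qquad\delta h(a)>\zeta(a),\qquad V(a+)=v_a.\tag{4.1}$$

*Proof.* Theorem 3.1 gives $d_0=0$. The other two conditions amount to $\sigma>0$ and $e=0$, where
$$e=\delta V(0+)-\zeta(0)-\lambda_1\max(\sigma,0).$$
In each remaining case, we show that $k(x)=V(x)+qx$ is nondecreasing near $0$ for some $q$. Together with $V'\le C$, this excludes a singularity.

Let $e>0$. Since $h$ is nondecreasing, $G_1(x,q)\le\lambda_1\max(\sigma,0)+o(1)$ as $x\downarrow0$, uniformly in $q>0$. Thus $H(x,-q)<0$ for small $x$, and Lemma 3.4 applies.

Let $e\le0$ and $\sigma\le0$. Then $k\le k(0+)$ on $(-\infty,0]$. For large $q$, repeat the argument leading to (3.5) with $0<s<t\le b/2$. The maximum may now be attained at $x=0+$. In that case the first inequality in (3.5) is the assumption $e\le0$, so the same contradiction follows.

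Let $e<0$ and $\sigma>0$. Suppose that, along a sequence $q\to\infty$, there are $0<s<t\le q^{-2}$ with $k(s)>k(t)$. By (3.4), $k$ attains its minimum over $[s,\infty)$ at some $y\in(s,s+2B/q)$. Hence $y\to0$ and
$$qy<qs+V(s)-V(y)\to0.$$
Lemma 3.3 and (3.3) give $G_1(y,q)\le\delta V(y)-\zeta(y)$. On the other hand, $u=\sqrt{y/q}$ satisfies $\hat c_1(u)q\to0$, $\mathbb E\,r(Y^1,u)\to0$ and $\mathbb P(r(Y^1,u)\ge y)\to1$. Therefore $\liminf G_1(y,q)\ge\lambda_1\sigma$, which contradicts $e<0$. ∎

**Remark 4.1.** A singularity at $b$ likewise requires $\delta h(b)<\zeta(b)$. In particular, $V$ is Lipschitz on $(a,b)$ for the test functional $\zeta=0$, $h=\mathbf 1_{[b,\infty)}$ of Enzi and Thonhauser (2025).

### 4.2 Exact asymptotics

Assume (4.1), so that $\sigma=(\delta h(0)-\zeta(0))/\rho_1>0$. Let $D=v_a-V$ on $(0,\infty)$. Then $D(0+)=0$, and $D(x)\ge-Cx$ near $0$ by Theorem 3.1. Equation (3.2) becomes
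$$H(x,-q)=\rho_1D(x)+\zeta(x)-\zeta(0)-m(x,q)-G_2(x,q),\tag{4.2}$$
where
$$\begin{aligned}m(x,q)&=\inf_{u\in A_1}\big\{\hat c_1(u)q+\lambda_1\mathbb E[h(0)-V(x-r(Y^1,u))]\big\}\\&=\inf_{u\in A_1}\big\{\hat c_1(u)q+\lambda_1(\sigma+o(1))\,\mathbb P(r(Y^1,u)<x)+R(x,u)\big\}.\end{aligned}\tag{4.3}$$
Here $o(1)\to0$ as $x\downarrow0$, uniformly in $u$. The term $R$ comes from the event $r(Y^1,u)\ge x$. It satisfies $0\le R\le Cu$, because $h$ is nondecreasing and Lipschitz. Since $G_2\ge0$,
$$m(x,D'(x))\le\rho_1D(x)+\zeta(x)-\zeta(0)\quad\text{wherever }D'(x)>0.\tag{4.4}$$
This inequality will bound $D$ from below. For upper bounds we use concave test functions, for which $G_2$ vanishes.

**Lemma 4.2.** *Assume (4.1) and let $x_1\in(0,b)$. Let $\psi\in C^1(0,\infty)$ be concave, with $\psi'>0$ and $\psi(0+)=0$. If $\psi\ge D$ on $[x_1,\infty)$ and*
$$m(x,\psi'(x))+\ell x\le\rho_1\psi(x)\quad\text{on }(0,x_1),$$
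*then $D\le\psi$.*

*Proof.* Otherwise $D-\psi$ attains a positive maximum over $(0,\infty)$ at some $x<x_1$. Put $q=\psi'(x)$. Concavity gives $D(x+s)-D(x)\le qs$ for all $s\ge0$, so $G_2(x,q)=0$ by (3.3). Since $V+\psi$ has a minimum at $x$, we have $H(x,-q)\le0$. By (4.2), $\rho_1D(x)\le m(x,q)+\ell x\le\rho_1\psi(x)$, a contradiction. ∎

**Theorem 4.1.** *Assume (A1)–(A3) and let $V$ be singular at $a$.*

*(i) Under (P),*
$$\lim_{\varepsilon\downarrow0}\big(v_a-V(a+\varepsilon)\big)\log\frac1\varepsilon=K:=\frac{4\lambda_1\gamma_1f_1(0+)\big(\delta h(a)-\zeta(a)\big)}{(\delta+\lambda_1)^3}.$$

*(ii) Under (XL), necessarily $\kappa_1\le1$. If $\kappa_1<1$, then $\varepsilon^{-\kappa_1}(v_a-V(a+\varepsilon))$ has a finite positive limit, and $|V'(a+\varepsilon)|\le C\varepsilon^{\kappa_1-1}$ for almost all small $\varepsilon$. If $\kappa_1=1$, then $|V'(a+\varepsilon)|\le C\log(1/\varepsilon)$ for almost all small $\varepsilon$.*

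*Proof.* Lemma 4.1 gives (4.1).

(i) For $u>0$ we have $\mathbb P(r(Y^1,u)<x)=F_1(x/u)$. Also
$$\inf_{\nu>0}\big(\gamma_1\nu+\lambda_1\sigma f_1(0+)/\nu\big)=\rho_1\sqrt K.\tag{4.5}$$

Fix $K'>K$. Insert $u=\nu\sqrt{x/q}$ into (4.3), with $\nu$ nearly optimal in (4.5). As $q\to\infty$ and $xq\to0$, both $u$ and $x$ are $o(\sqrt{xq})$, and $x/u\to0$. Hence there is $\eta>0$ such that
$$m(x,q)+\ell x\le\rho_1\sqrt{K'xq}\quad\text{whenever }q\ge1/\eta\text{ and }xq\le\eta.\tag{4.6}$$
Fix $T\ge2$ with $K'/T^2\le\eta$. Define
$$\psi(x)=\frac{K'}{T+\log(x_1/x)}\quad\text{on }(0,x_1],$$
and continue it by its tangent at $x_1$. This function is concave, and $x\psi'=\psi^2/K'\le\eta$ on $(0,x_1]$.

The tangent starts at the fixed height $K'/T$, and its slope tends to infinity as $x_1\downarrow0$. Since $D(0+)=0$ and $D$ grows at most linearly, a small $x_1$ ensures both $\psi\ge D$ on $[x_1,\infty)$ and $\psi'\ge1/\eta$. By (4.6), Lemma 4.2 applies. Letting $K'\downarrow K$ gives $\limsup D(x)\log(1/x)\le K$.

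If $K=0$, the matching lower bound follows from $D\ge-Cx$. Otherwise fix $K'\in(0,K)$ and consider any sequence $x\downarrow0$ with $q=D'(x)\ge1$. By (4.4), $m(x,q)\to0$. Retentions that attain the infimum in (4.3) up to an error $x$ therefore satisfy $u\to0$ and $x/u\to0$. Since $x=o(\sqrt{xq})$, equation (4.5) gives
$$m(x,q)\ge(\rho_1\sqrt K-o(1))\sqrt{xq}.$$
Using (4.4) again, we obtain
$$D'(x)\le\max\Big\{1,\frac{D(x)^2}{K'x}\Big\}\quad\text{for almost all small }x.\tag{4.7}$$

Put $Z(x)=D(x)-2x$. If $Z\le0$ near $0$, then $|D|\le Cx$ there, and (4.7) makes $V$ Lipschitz near $0$. Thus $Z(x_0)>0$ for arbitrarily small $x_0$. For almost all small $x$,
$$Z'\le-1+\frac{Z^2}{K'x}+\frac{4(Z+x)}{K'}\le\frac{Z^2}{K'x}.$$
Integrating to the left of $x_0$, as long as $Z$ stays positive, gives
$$\frac1{Z(x)}\le\frac1{Z(x_0)}+\frac1{K'}\log\frac{x_0}x.$$
This bound prevents $Z$ from vanishing, so it holds on all of $(0,x_0]$. Hence $\liminf D(x)\log(1/x)\ge K'$, and (i) follows.

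(ii) A retention $u<x$ has $\mathbb P(r(Y^1,u)<x)=1$. For $u=x$, this probability is $F_1(x)\le Cx$. Thus (4.3) gives, for small $x$,
$$\min\{\lambda_1\sigma/2,\ \hat c_1(x)q\}\le m(x,q)\le\hat c_1(x)q+Cx.\tag{4.8}$$
Combine this with (4.4), $1/\hat c_1(x)=1/(\gamma_1x)+O(1)$ and $D\ge-Cx$. For some $C_0>0$,
$$D'(x)\le\kappa_1D(x)/x+C_0\quad\text{for almost all small }x.\tag{4.9}$$

Let $\psi_0(x)$ be $x^{\kappa_1}-x$, $x\log(1/x)$ or $x$, according as $\kappa_1<1$, $\kappa_1=1$ or $\kappa_1>1$. In these three cases, $\rho_1\psi_0(x)-\hat c_1(x)\psi_0'(x)$ is asymptotic to $(\gamma_1-\rho_1)x$, $\rho_1x$ and $(\rho_1-\gamma_1)x$. Each coefficient is positive. Continue $\psi_0$ by its tangent beyond a small $x_1$. By (4.8), a large multiple of it satisfies the assumptions of Lemma 4.2. Hence $D\le C\psi_0$. Now (4.9) gives the derivative bounds and excludes $\kappa_1>1$.

Let $\kappa_1<1$ and $Z(x)=D(x)-C_0x/(1-\kappa_1)$. By (4.9), $x^{-\kappa_1}Z(x)$ is nonincreasing near $0$. Its limit at $0$ is finite and nonnegative, and equals that of $x^{-\kappa_1}D(x)$. If the limit were zero, then $Z\le0$ near $0$, and (4.9) would make $V$ Lipschitz there. ∎

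**Corollary 4.1.** *Assume (A1)–(A3) and put $\kappa=\min(\kappa_1,\kappa_2)$. For $x,y\in(a,b)$ with $0<\varepsilon=|x-y|\le1/2$,*
$$|V(x)-V(y)|\le C\begin{cases}1/\log(1/\varepsilon)&\text{under (P)},\\ \varepsilon^{\min(\kappa,1)}&\text{under (XL) with }\kappa\ne1,\\ \varepsilon\log(1/\varepsilon)&\text{under (XL) with }\kappa=1.\end{cases}$$

*Proof.* Under (XL), integrate the derivative bounds of Theorems 3.1 and 4.1 and their counterparts at $b$. Under (P), we may assume that $\varepsilon$ is small. If both points have distance at least $\sqrt\varepsilon$ from the endpoints, Theorem 3.1 gives the bound $C\sqrt\varepsilon$. Otherwise both lie within $2\sqrt\varepsilon$ of one endpoint, where $V$ is either Lipschitz or described by Theorem 4.1. ∎

### 4.3 Occurrence of the singularities

**Theorem 4.2.** *In addition to (A1)–(A3), assume that*
$$c_1(0)=c_2(0),\qquad\zeta\le\zeta(a)<\delta h(a)\ \text{ on }[a,b],\qquad F_1(y)>0\ \text{ for all }y>0.$$
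*Under (XL), assume also that $\kappa_1<1$.*

*(i) $V$ is singular at $a$ if and only if $V(x_0)<v_a$ for some $x_0\in(a,b)$. Under (P), it is then not Hölder continuous of any order near $a$.*

*(ii) If $\zeta$ is constant and $h$ is bounded, then $V$ is singular at $a$ whenever*
$$b-a>\frac{4\rho_1\big(\hat c_1(\bar u_1)+\lambda_1\mu_1\big)}{\delta\lambda_1}\cdot\frac{\delta\sup h-\zeta}{\delta h(a)-\zeta}.$$

*Proof.* (i) Suppose that $V$ is singular and $V\ge v_a$ on $(0,b)$. By (4.4), $m(x,D'(x))\le0$ wherever $D'(x)>0$. But (4.3) gives $m(x,q)\ge\lambda_1\sigma F_1(x)/2>0$ for small $x$. So $0\le V'\le C$ a.e. near $0$, a contradiction.

Conversely, let $V(x_0)<v_a$. We first show that $V<v_a$ on all of $(0,x_0]$. Put $\sigma_*=h(0)-v_a>0$ and
$$\phi(s)=c\int_0^s(s-t)F_1(t)\,dt\quad\text{for }s>0,\qquad\phi(s)=0\quad\text{for }s\le0.$$
Choose $c>0$ so small that $\rho_1\phi\le\lambda_1\sigma_*F_1$ on $[0,b]$ and $\phi(x_0)<v_a-V(x_0)$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. For $\varepsilon>0$, the function
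$$w(x)=v_a-\phi(x-\varepsilon)+\sigma_*\chi(x/\varepsilon)$$
is $C^2$ and nonincreasing, and it equals $h(0)$ on $(-\infty,0]$. We always have $w(x-r(Y^1,u))\le h(0)$, and the bound improves to $v_a$ when $Y^1\le x-\varepsilon$. Hence, for $x\in[0,x_0]$ and $u\in A_1$,
$$\zeta(x)+\lambda_1\mathbb E\,w(x-r(Y^1,u))\le\rho_1v_a-\lambda_1\sigma_*F_1(x-\varepsilon)\le\rho_1w(x).\tag{4.10}$$

Suppose that $U-w$ has a positive maximum $\Theta$ on $(-\infty,x_0]$. It is attained at some $z\in[0,x_0)$, which is active for $U$. Apply Lemma 3.2 and bound the infimum by taking $u_2=0$. Since $d_0=0$ and $w'\le0$, inequality (4.10) gives
$$0\le\mathcal H(z,w'(z),U)\le(\lambda_1-\rho_1)\Theta<0.$$
Thus $V\le w$ on $(0,x_0]$. Letting $\varepsilon\downarrow0$ gives $V\le v_a-\phi<v_a$ there.

Next we show that $V(0+)=v_a$. By Lemma 4.1, we need only consider the case that $V$ is Lipschitz near $0$. As $V(0+)\le v_a<h(0)$, the point $0$ is active for $W$, and $W(0)=V(0+)$ by the proof of Lemma 3.3. For large $q$, the function $W(x)+qx$ attains its minimum over $[0,\infty)$ at $0$. Decompose $\mathcal H(0,-q,W)$ as in (3.2). The term of player 2 vanishes as in (3.3). Letting $u\downarrow0$ through positive values in the term of player 1, Lemma 3.2 gives
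$$0\ge\mathcal H(0,-q,W)\ge\zeta(0)-\delta V(0+)+\lambda_1\big(h(0)-V(0+)\big).$$
This says that $V(0+)\ge v_a$.

We now know that (4.1) holds and that $D>0$ near $0$. By (4.4), $m(x,D')\le\rho_1D$ wherever $D'>0$. Under (XL), inequality (4.8) gives $(\log D)'\le\kappa_1/x+C$ a.e. near $0$. Hence $D(x)\ge cx^{\kappa_1}$, and $V$ is singular.

Under (P), fix $\eta>0$. Distinguishing $u\le x/\eta$ from $u>x/\eta$ in (4.3) and using (2.1), we get for small $x$
$$m(x,q)\ge\min\{\lambda_1\sigma F_1(\eta)/2,\ \lambda_1\mu_1xq/\eta\}.$$
Since $D(0+)=0$, it follows that $(\log D)'\le\rho_1\eta/(\lambda_1\mu_1x)$ a.e. near $0$. Thus $D(x)\ge c_\eta x^{\rho_1\eta/(\lambda_1\mu_1)}$ near $0$, with $c_\eta>0$. As $\eta$ is arbitrary, no Hölder estimate holds.

(ii) Put $N=\sup h-\zeta/\delta$ and $\varepsilon=4N(\hat c_1(\bar u_1)+\lambda_1\mu_1)/(\delta b)$. The function
$$w(x)=\zeta/\delta+\varepsilon+N\min\{1,(2x/b-1)^2\}$$
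has Lipschitz constant $4N/b$, is quadratic on $[0,b]$ and exceeds $h$ outside $(0,b)$. Taking $u_2=0$ gives
$$\mathcal H(x,w'(x),w)\le-\delta\varepsilon+\big(\hat c_1(\bar u_1)+\lambda_1\mu_1\big)\frac{4N}b=0$$
on $[0,b]$, with one-sided derivatives at the endpoints. So $w$ is an upper barrier. The assumed width gives $V(b/2)\le\zeta/\delta+\varepsilon<v_a$, and (i) applies. ∎

**Remark 4.2.** Take identical insurers with exponential claims, $\zeta=0$, $h=1$ and a wide interval, with $M_i=\infty$ under (XL). Theorems 4.1 and 4.2 show that the logarithmic modulus in Corollary 4.1 is attained, and so is every exponent $\kappa<1$. We do not claim optimality in the borderline case $\kappa=1$.

**Remark 4.3.** The two rates have a simple interpretation. Near $a$, player 1 wants one of its own claims to end the game. Player 2 takes full cover, so any risk that player 1 retains earns premium and moves $X$ away from $a$. Under (XL), a retention just above $X-a$ suffices, and the distance grows like $e^{\gamma_1t}$. Retentions tied to the current surplus also appear in Hipp and Vogt (2003). Under (P), the retention $\nu(X-a)$ misses a fraction of order $1/\nu$ of the claims when $f_1(0+)>0$. From distance $\varepsilon$, it can be kept for a time of order $\log(1/\varepsilon)/\nu$. This suggests taking $\nu$ of order $\log(1/\varepsilon)$.

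## 5 Examples and numerical consequences

Let both players be copies of the first insurer in Sections 5.1 and 5.2.1 of Enzi and Thonhauser (2025). Thus $\lambda_i=1$, the claims are exponential with mean $1$, the reinsurance loading is $0.12$ and $\delta=0.05$. We take $\zeta=0$ and $h=1$, so that $J=\mathbb E_x[e^{-\delta\tau}]$ and $v_a=20/21$. We keep their intervals $[-b,b]$, with $b=4$ under (P) and $b=2$ under (XL).

For both premium rules below, $0\le\hat c_1(u)-\mathbb E\,r(Y^1,u)\le0.12$ and $\mathbb E[r(Y^1,u)^2]\le2$. Let
$$w(x)=\min\{1,\ 1-0.015(b^2-x^2)\},$$
so that $0.76\le w(0)\le0.94$. Taking $u_2=0$, we find on $[-b,b]$
$$\mathcal H(x,w'(x),w)\le0.015\,(2+0.24|x|-0.05x^2)-0.05\,w(0)\le0.015\cdot2.288-0.038<0.$$
Hence $w$ is an upper barrier and $V(0)\le0.94<v_a$. By Theorem 4.2, $V$ is singular at $-b$.

### 5.1 Proportional reinsurance and variance principle

Their premium rule is $c_i(u)=1.1-(1-u)-0.12(1-u)^2$, so $\gamma_1=1.24$. Theorem 4.1 gives
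$$V(-4+\varepsilon)=\frac{20}{21}-\frac{K+o(1)}{\log(1/\varepsilon)},\qquad K=\frac{0.248}{1.05^3}\approx0.214.$$
In particular, $V'$ is integrable but belongs to no $L^p$ with $p>1$.

### 5.2 Excess of loss reinsurance with a constant loading

Here $A_i=[0,\infty]$ and $c_i(u)=1.1-1.12e^{-u}$, so $\kappa_1=1.05/1.12=15/16$. For some $c>0$,
$$V(-2+\varepsilon)=\frac{20}{21}-(c+o(1))\,\varepsilon^{15/16}.$$
More generally, the expectation principle with loading $\theta_i$ has $\gamma_i=\lambda_i(1+\theta_i)$. The exponent $\kappa_i=(1+\delta/\lambda_i)/(1+\theta_i)$ then does not depend on the claim distribution.

### 5.3 Lower bounds for equidistant grids

The logarithmic singularity limits the accuracy of an equidistant grid for the state, and also of one for the retention.

**Corollary 5.1.** *Assume (A1)–(A3) with treaty (P), and let $V$ be singular at $a$ with $K>0$, as in Section 5.1.*

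*(i) If $v_n$ is affine on the first of $n$ equal cells of $(a,b)$, then*
$$\sup_{(a,b)}|V-v_n|\ge\frac{K/2-o(1)}{\log n}.$$

*(ii) If player 1 is restricted to the retentions $\{0,1/n,\dots,1\}$, then the upper and the lower value $V_n$ of the restricted game each satisfy*
$$\sup_{(a,b)}(V-V_n)\ge\frac{K-o(1)}{\log n}.$$

*Proof.* Put $x_n=1/(n\log^2n)$. By Theorem 4.1, $V(0+)-V(x_n)=(K+o(1))/\log n$.

(i) We may assume that the error is at most one. Then $v_n$ has slope $O(n)$ on the first cell, so $v_n(0+)-v_n(x_n)=O(\log^{-2}n)$. Comparing the errors at $0+$ and $x_n$ proves the bound.

(ii) Choose an upper barrier $w$ with $w(x_n)<V(x_n)+1/n$. It is also an upper barrier in the restricted game. Let $q=3\sigma n/\mu_1$ and $0<\varepsilon<x_n$. With $\chi$ as in the proof of Theorem 4.2, define
$$\varphi(x)=V(x_n)+1/n+q(x_n-x)+2\sigma\chi(x/\varepsilon)\quad\text{on }[0,x_n],$$
and put $\varphi=\varphi(0)$ on $(-\infty,0]$. For large $n$, uniformly in $\varepsilon$, we have $\varphi(0)\ge h(0)$, and the oscillation of $\varphi$ is at most $3\sigma$. Also $\delta\varphi\ge\zeta$ on $[0,x_n]$, because $\delta v_a-\zeta(0)=\lambda_1\sigma>0$.

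It follows that $\mathcal L(x,\varphi'(x),\varphi,u_1,0)\le0$ on $[0,x_n]$ for every permitted $u_1$. For $u_1=0$, this is the inequality $\delta\varphi\ge\zeta$. For $u_1\ge1/n$, the additional terms sum to at most $-\lambda_1\mu_1q/n+3\lambda_1\sigma=0$.

Since $w(x_n)<\varphi(x_n)$, replacing $w$ by $\min(w,\varphi)$ on $(-\infty,x_n]$ gives an upper barrier for the restricted game. By Lemma 3.1,
$$V_n(\varepsilon)\le V(x_n)+1/n+qx_n=V(0+)-\frac{K+o(1)}{\log n}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 5.1.** In either situation, a uniform accuracy $\eta$ requires $n\ge e^{c/\eta}$ as $\eta\downarrow0$. These bounds come from initial states near the endpoint. They do not concern the error at a fixed interior state, or graded grids.
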